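# Minimax Rates for Kernel Bayes' Rule by Residual Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Bayes' rule (KBR) estimates a posterior from training pairs of a latent variable and an observation, when the prior differs from the distribution under which the pairs were collected. Its known rates are slow and require a smooth density ratio. Fukumizu, Song and Gretton left open what rates are attainable from spectral information. We determine the minimax exponent when the ratio is only bounded. It equals $\min\{r/(2r+p),\,2r\rho/(2r+1)\}$, where $r$ and $p$ are the usual source and capacity exponents of the posterior and $\rho\ge1/2$ depends on the spectrum of the latent kernel. The first term is the exponent of regression without shift. The second is a cost of the unknown ratio, and it is present even for a binary observation and a known prior. Kernel mean matching with a doubled box constraint, followed by weighted regression, attains this exponent. The analysis compares the matching weights with those of the control-variate estimator of Lam, Li and Prusty.

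## 1 Introduction

Bayesian inference usually starts from a likelihood that can be evaluated. In many applications, however, the likelihood is available only through examples. A simulator may have been run at parameters drawn from a proposal distribution, or a sensor may have been calibrated at states unrelated to the current prediction of a filter (Kanagawa et al., 2016). The posterior is then needed under a prior that did not generate the training data.

Kernel Bayes' rule (Fukumizu et al., 2013) is a standard nonparametric method for this task. It reweights the training pairs towards the prior and then regresses features of the latent variable on the observation. With $n$ pairs and a root-$n$ estimate of the prior embedding, Fukumizu et al. prove the rates $n^{-4/27}$ pointwise and $n^{-1/6}$ in $L^2$. They note that these may be suboptimal, and leave rates based on the eigenspectrum or on smoothness to future work. Without a change of prior, such rates are known (Caponnetto and De Vito, 2007; Li et al., 2022).

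Two difficulties arise when the prior changes. First, the weights are usually analyzed as estimates of a density ratio. This is so for KBR, for its importance-weighted version (Xu et al., 2022), and for recent work on regression under target shift (Liu and Guo, 2026). The ratio must then be regular, and its estimation error enters the final bound. Second, the regression step is ill-posed and amplifies errors in the weighted moments. Even root-$n$ accuracy of those moments does not give the optimal rate.

In this paper we address both difficulties with an idea of Lam et al. (2020). To estimate a test mean under covariate shift, they apply importance weights to the residuals of a kernel regression and add back the regression averaged over the test points. With the true ratio, their estimator is a weighted average of the training labels. We show that, after a negligible clipping, its weights lie between zero and twice the ratio, and that they match the prior sample faster than root-$n$. Kernel mean matching (KMM) over a doubled box must therefore match at least as well, without knowing the ratio. We prove that the resulting version of KBR is minimax optimal, up to constants when the regression term dominates and up to logarithms otherwise.

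Several ingredients have precedents. Comparing balancing weights with an oracle choice is standard (Yu and Szepesvári, 2012; Hirshberg and Wager, 2021). Closest to our comparison, Liu and Lee (2017) use split-sample control variates as a feasible point for Stein importance sampling; see also Bach (2017) and Lam and Zhang (2023). Those papers concern integration. Our treatment of the regression filter follows Bauer et al. (2007) and Blanchard and Mücke (2018). The lower bound combines correlated perturbations (Robins et al., 2009) with moment matching (Wu and Yang, 2019; Zeng et al., 2024).

Section 2 describes the setting and motivates the method. Section 3 gives the estimator and its rates, and Section 4 gives the lower bound. All proofs are in the Appendix.

## 2 Background and Motivation

Let $P_{tr}$ and $P_{te}$ be joint laws of a latent variable $Z$ and an observation $X$. The *prior* is the $Z$-marginal of $P_{te}$. For a known map $\psi$ into the unit ball of a Hilbert space $\mathcal Y$, the target is
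$$g(x)=\mathbb E_{te}[\psi(Z)\mid X=x].$$
A real-valued $\psi$ gives a posterior expectation. A feature map gives the embedding of the whole posterior.

We use a kernel $k$ on observations, with RKHS $\mathcal H$ and feature map $\phi$, and a kernel $K$ on latent variables, with RKHS $\mathcal G$ and feature map $\Phi$. All Hilbert spaces are separable, and $\|\phi\|,\|\Phi\|\le1$. Put
$$C=\mathbb E_{te}[\phi(X)\otimes\phi(X)],\qquad S=\mathbb E_{te}[\Phi(Z)\otimes\Phi(Z)].$$
We write $C_\lambda=C+\lambda I$, and likewise for other operators. Elements $F\in\mathcal H\otimes\mathcal Y$ are $\mathcal Y$-valued functions. They satisfy $\|F(x)\|\le\|F\|$ and $\|F\|_{L^2(P_{te})}=\|C^{1/2}F\|$, with $C$ acting on the first factor. Fix a constant $A\ge1$.

**Assumption 1.** $P_{tr}(dx\mid z)=P_{te}(dx\mid z)$, and the ratio $\beta(z)=\frac{dP_{te}}{dP_{tr}}(z)$ exists and is at most $B$.

**Assumption 2.** For some $r\ge1/2$, $g=C^{r-1/2}g_0$ with $g_0\in\mathcal H\otimes\mathcal Y$ and $\|g_0\|\le A$. For some $p\in(0,1]$, $\operatorname{tr}(CC_\lambda^{-1})\le A\lambda^{-p}$ for all $\lambda\in(0,1]$.

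**Assumption 3.** Let $\mathcal M$ consist of the following functions of $z$:
$$\mathbb E[h(X)^2\mid z],\qquad \mathbb E[\langle\psi(z),F(X)\rangle\mid z],\qquad \mathbb E[k(X,X)\mid z],$$
where $h$ and $F$ range over the unit balls of $\mathcal H$ and $\mathcal H\otimes\mathcal Y$. Every $f\in\mathcal M$ has $\|f\|_{\mathcal G}\le A$.

**Assumption 4.** For some $0<q\le\alpha\le1$ and all $\gamma\in(0,1]$, the leverage
$$\ell_\gamma(z)=\|S_\gamma^{-1/2}\Phi(z)\|^2=\sup_{f\ne0}\frac{f(z)^2}{\mathbb E_{te}f^2+\gamma\|f\|_{\mathcal G}^2}$$
satisfies $\mathbb E_{te}\ell_\gamma\le A\gamma^{-q}$, and $\ell_\gamma\le A\gamma^{-\alpha}$ holds $P_{te}$-almost everywhere.

Assumption 1 is covariate shift with $Z$ as the covariate, and it places no smoothness on $\beta$. Assumption 2 contains the usual source and capacity conditions. Assumption 3 says that the conditional expectations of the products used by KBR lie in the latent RKHS. Assumption 4 contains capacity and embedding conditions of the kind used by Fischer and Steinwart (2020). The values $p=q=\alpha=1$ are always admissible.

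For an example, let $\mathcal G=H^s([0,1]^d)$ with integer $s>d/2$. Assumption 3 holds for every bounded $k$ if, up to order $s$, the derivatives of $\psi$ are bounded and the $z$-derivatives of the likelihood are bounded in $L^1(dx)$. If the prior density is bounded below, the Gagliardo–Nirenberg inequality gives Assumption 4 with $q=\alpha=d/(2s)$.

### 2.1 Preliminaries and Existing Approaches

We observe i.i.d. pairs $(z_j,x_j)_{j\le n_{tr}}$ from $P_{tr}$, with $n_{tr}$ even, and independent draws $(\tilde z_i)_{i\le n_{te}}$ from the prior. Let
$$m=\min(n_{tr}/B,\;n_{te}),\qquad \tilde\mu=\frac1{n_{te}}\sum_i\Phi(\tilde z_i).$$
For weights $w$, define
$$\hat C=\frac1{n_{tr}}\sum_jw_j\,\phi(x_j)\otimes\phi(x_j),\qquad \hat D=\frac1{n_{tr}}\sum_jw_j\,\phi(x_j)\otimes\psi(z_j).\tag{1}$$
KBR takes $w$ from a ridge estimate of $\beta$ and returns $\hat C(\hat C^2+\lambda I)^{-1}\hat D$. Xu et al. (2022) keep the positive part of the weights and return $\hat C_\lambda^{-1}\hat D$.

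KMM (Huang et al., 2007) chooses weights in $[0,B]$ to minimize the imbalance
$$\hat L(w)=\Big\|\frac1{n_{tr}}\sum_jw_j\Phi(z_j)-\tilde\mu\Big\|_{\mathcal G}.$$
The true weights $\beta_j=\beta(z_j)$ are feasible, so the minimum is $\mathcal O(m^{-1/2})$.

### 2.2 Motivation

**Amplification in KBR:** Up to constants, regression with imbalance $\varepsilon$ has error at most
$$\lambda^r+\sqrt{\lambda^{-p}/m}+\varepsilon/\sqrt\lambda .$$
The first two terms are the usual bias and noise. If $\varepsilon=m^{-1/2}$, the third dominates the noise whenever $p<1$. To benefit from spectral decay, we need weights that match the prior sample better than the true weights do.

**Control variates for KMM:** Split the training indices into halves $I_1,I_2$, and let $\bar a=3-a$. For $f\in\mathcal G$, let $\hat f_a$ be its $\beta$-weighted ridge fit on $I_a$, with penalty $\gamma$. The idealized estimator of Lam et al. (2020), with this fit as control variate, is
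$$V_R^a=\frac2{n_{tr}}\sum_{j\in I_{\bar a}}\beta_j\big(f(z_j)-\hat f_a(z_j)\big)+\frac1{n_{te}}\sum_i\hat f_a(\tilde z_i).$$
Define
$$\hat S_a=\frac2{n_{tr}}\sum_{j\in I_a}\beta_j\Phi(z_j)\otimes\Phi(z_j),\qquad \zeta_a=\tilde\mu-\frac2{n_{tr}}\sum_{j\in I_a}\beta_j\Phi(z_j),\qquad v_a=(\hat S_a+\gamma I)^{-1}\zeta_{\bar a}.$$
Since $\hat f_a=(\hat S_a+\gamma I)^{-1}\hat S_af$, the average of $V_R^1$ and $V_R^2$ is $n_{tr}^{-1}\sum_jw_j^Rf(z_j)$, where
$$w^R_j=\beta_j\big(1+v_a(z_j)\big),\qquad j\in I_a.$$
These weights satisfy
$$\frac1{n_{tr}}\sum_jw_j^R\Phi(z_j)-\tilde\mu=\frac12\sum_a(\hat S_av_a-\zeta_{\bar a})=-\frac\gamma2(v_1+v_2).\tag{2}$$
The right side is bounded by a regression error times a sampling error. Moreover, the split makes $v_a(z_j)$ conditionally centered, and we will see that it rarely leaves $[-1,1]$. Thus $w^R$ is essentially in $[0,2B]^{n_{tr}}$.

## 3 Robust Estimator

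We first solve the KMM quadratic program over the doubled box, taking the solution of least Euclidean norm:
$$\hat\beta\in\operatorname*{argmin}_{w\in[0,2B]^{n_{tr}}}\hat L(w).\tag{3}$$
We then form (1) with $w=\hat\beta$ and set
$$\hat g=\varphi_\lambda(\hat C)\hat D,\qquad \varphi_\lambda(t)=\frac{1-e^{-t/\lambda}}{t},\quad \varphi_\lambda(0)=\frac1\lambda.\tag{4}$$
This is gradient flow on the weighted squared loss, stopped at time $1/\lambda$. As in KBR, the output is a weighted sample $\hat g(x)=\sum_j\pi_j(x)\psi(z_j)$. Its coefficients are
$$\pi(x)=W^{1/2}\varphi_\lambda(W^{1/2}\mathbf KW^{1/2})W^{1/2}\mathbf k(x),$$
where $W=\operatorname{diag}(\hat\beta)/n_{tr}$, $\mathbf K_{ij}=k(x_i,x_j)$ and $\mathbf k(x)_j=k(x_j,x)$.

A random $\mathcal O$-bound means that, for each $\delta>0$, the bound holds with probability $1-\delta$ once $m\ge m_0$. The constant and $m_0$ depend only on $\delta$, $A$ and the exponents, and not on $B$. Define
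$$\rho=\frac12+\frac{1-q}{2\alpha},\qquad \varepsilon_m=m^{-\rho}(\log m)^{\rho-1/2}.$$

**Theorem 1.** *Under Assumptions 1–4, take $\lambda=c_0\max\{m^{-1/(2r+p)},\varepsilon_m^{2/(2r+1)}\}$ with a sufficiently large constant $c_0$. Then*
$$\|\hat g-g\|_{L^2(P_{te})}=\mathcal O\Big(m^{-\frac r{2r+p}}+\varepsilon_m^{\frac{2r}{2r+1}}\Big),\qquad \sup_x\|\hat g(x)-g(x)\|=\mathcal O(\lambda^{r-1/2}).$$

**Corollary 1.** *Without spectral information ($p=q=\alpha=1$), the $L^2$ rate is $m^{-r/(2r+1)}$. If $2\rho(2r+p)>2r+1$, it is $m^{-r/(2r+p)}$. This condition holds whenever $q\le p<1$ or $\rho\ge1$.*

Three consequences deserve mention. First, the rates of Fukumizu et al. (2013) assume $g\in\operatorname{Range}(C^2)$, which is $r=5/2$. For fixed $B$ and $n_{tr}=n_{te}=n$, Theorem 1 then gives $n^{-5/12}$ in $L^2$ and $n^{-1/3}$ uniformly, compared with $n^{-1/6}$ and $n^{-4/27}$. It does so without their smoothness condition on $\beta$.

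Second, under the condition of Corollary 1, the rate is that of regression on $m$ pairs drawn directly from $P_{te}$. This holds although $\beta$ cannot be estimated uniformly over our class.

Third, consider the Sobolev example of Section 2. Suppose also that $\mathcal H=H^t([0,1]^D)$, that $X$ has a bounded density, and that $r=1/2$. The rate is $m^{-t/(2t+D)}+m^{-s/(2d)}$, with a logarithmic factor on the second term. Once $s\ge d$, the latent dimension has no effect on the exponent.

The method extends to weaker and to stronger information. The first proposition allows a likelihood outside the RKHS, or a prior known only through an approximate embedding.

**Proposition 1.** *Theorem 1 remains true under either of the following changes, provided the resulting $\lambda$ is at most $1$.*

*(a) Replace Assumption 3 by $\inf_{\|u\|_{\mathcal G}\le R}\|f-u\|_\infty\le AR^{-\theta/2}$ for all $R\ge1$ and $f\in\mathcal M\cup\{1\}$, where $\theta>0$. Replace $\varepsilon_m$ by $\varepsilon_m^{\theta/(\theta+2)}$.*

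*(b) Let $\tilde\mu$ be any estimate, independent of the training sample, within distance $\Delta$ of $\mathbb E_{te}\Phi(Z)$. Take $m=n_{tr}/B$ and replace $\varepsilon_m$ by $\varepsilon_m+\Delta$.*

The second proposition uses the smoothness condition of Fukumizu et al. on $\beta$. With two-sided overlap and a Hilbert–Schmidt form of Assumption 3, the second term of Theorem 1 can be removed for every latent spectrum.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $n_{tr}=n_{te}=n$ and $\beta\ge1/B$. Suppose $\beta=T^{1/2}\beta_0$, where $T=\mathbb E_{tr}[\Phi\otimes\Phi]$ and $\|\beta_0\|_{\mathcal G}\le A$. Suppose also that $\mathcal M\subseteq\{\Gamma f:\|f\|_{\mathcal G}\le1\}$ for an operator $\Gamma$ with $\|\Gamma\|_{HS}\le A$. Then (4), with the recursive weights (9) of the Appendix and $\lambda\asymp n^{-1/(2r+p)}$, has $L^2$ error $\mathcal O(n^{-r/(2r+p)})$. Here the constants may depend on $B$.*

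## 4 Minimax Lower Bound

For a ratio that is only bounded, both terms of Theorem 1 are necessary.

**Theorem 2.** *Fix $r\ge1/2$, $p\in(0,1]$ and $0<q\le\alpha\le1$. There are kernels $k,K$, a real-valued $\psi$ and positive constants $A,c,c',m_0$ with the following property. Let $B\ge2$ and $m=n_{tr}/B\ge m_0$. For every estimator, even one that is given the prior, some instance satisfying Assumptions 1–4 has*
$$\|\hat g-g\|_{L^2(P_{te})}\ge c\max\Big\{m^{-\frac r{2r+p}},\;m^{-\frac{2r\rho}{2r+1}}(\log m)^{-c'}\Big\}$$
*with probability at least $1/7$. The second bound uses only binary observations. If $q=\alpha=d/(2s)$ with integer $s>d/2$, then $K$ may be taken to be the Sobolev kernel on two copies of $[0,1]^d$.*

Hence, when $n_{te}\ge n_{tr}/B$, the minimax exponent under Assumptions 1–4 is
$$\min\Big\{\frac r{2r+p},\ \frac{2r\rho}{2r+1}\Big\}.$$
In particular, if $q=1$, it equals $r/(2r+1)$ for every $p$. Unlike in regression, fast spectral decay for the observation kernel is not enough to improve the rate.

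The instances for the first bound also work with $B=1$, and they then satisfy the hypotheses of Proposition 2. So that proposition is optimal as well, and its smoothness condition on $\beta$ cannot improve the first rate of Corollary 1.

## 5 Conclusion

We used residual reweighting to exhibit a well-balanced feasible point of KMM, and obtained from it the minimax exponent of the problem addressed by kernel Bayes' rule. The exponent separates a regime in which changing the prior costs only effective sample size from one in which it slows the rate.

A logarithmic gap remains in the second regime, and our choice of $\lambda$ depends on the exponents. We have not determined the optimal rate for $r<1/2$ or for $n_{te}\ll n_{tr}/B$. The same is true, outside the range of Corollary 1, for smooth ratios that may vanish. It also remains open whether the original KBR estimator attains our rates.

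## 6 Appendix

Throughout, $m$ is sufficiently large.

### 6.1 Preliminaries

**Lemma 1** (Freedman, 1975). *Let $Y$ be a sum of martingale differences bounded in absolute value by $b$, with total conditional variance at most $v$. Then $P(|Y|>t)\le2\exp(-t^2/(2v+2bt/3))$.*

**Lemma 2.** *Let $W_j$ be independent positive semidefinite operators with $\operatorname{tr}W_j\le b\le1$. Suppose $\|\sum_j\mathbb EW_j\|_{op}\le2$ and $\operatorname{tr}\sum_j\mathbb EW_j\le\tau$, where $\tau\ge1$. For universal constants $c,c'>0$,*
$$P\Big(\Big\|\sum_j(W_j-\mathbb EW_j)\Big\|_{op}>\tfrac18\Big)\le c'\tau e^{-c/b}.$$

This follows from the intrinsic-dimension Bernstein inequality (Minsker, 2017, Section 3). The centered terms have norm at most $b$, and their total variance is dominated by $b\sum_j\mathbb EW_j$. Appending one coordinate that carries $\lceil2/b\rceil$ independent signs $\pm b$ makes the variance norm at most $3b$ and its effective rank at most $\tau+1$.

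We also use the Löwner–Heinz inequality: $0\preceq U\preceq V$ implies $U^t\preceq V^t$ for $t\in[0,1]$.

### 6.2 Learning Theory Estimates

**Lemma 3.** *Under Assumptions 1 and 4, $\hat L(\hat\beta)=\mathcal O(\varepsilon_m)$. This also holds when $\tilde\mu=\mathbb E_{te}\Phi(Z)$ and $m=n_{tr}/B$.*

*Proof.* Let $\kappa=m/(c_1\log m)$ for a large constant $c_1$, and use $\gamma=(A/\kappa)^{1/\alpha}$ in Section 2.2. Then $\ell_\gamma\le\kappa$ holds $P_{te}$-almost everywhere. It therefore holds almost surely at each $z_j$ with $\beta_j>0$.

Apply Lemma 2 to the summands of $S_\gamma^{-1/2}\hat S_aS_\gamma^{-1/2}$, with $b=2\kappa/m$ and $\tau=m$. For large $c_1$, the event
$$\mathcal E_a=\{\hat S_a+\gamma I\succeq S_\gamma/2\}$$
has probability at least $1-1/m$. It depends only on the points in $I_a$. On this event, $\gamma\|v_a\|\le\sqrt{2\gamma}\,\|S_\gamma^{-1/2}\zeta_{\bar a}\|$. Since $\zeta_{\bar a}$ is centered and $\beta^2\le B\beta$,
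$$\mathbb E\|S_\gamma^{-1/2}\zeta_{\bar a}\|^2\le\Big(\frac1{n_{te}}+\frac{2B}{n_{tr}}\Big)\mathbb E_{te}\ell_\gamma\le\frac{3A\gamma^{-q}}m .$$
By (2) and Markov's inequality, $\hat L(w^R)=\mathcal O(\sqrt{\gamma^{1-q}/m})=\mathcal O(\varepsilon_m)$.

It remains to move $w^R$ into the box. Condition on the points in $I_a$ and suppose $\mathcal E_a$ holds. Fix $j\in I_a$ with $\beta_j>0$, and let $f=(\hat S_a+\gamma I)^{-1}\Phi(z_j)$. By Cauchy–Schwarz, $|f|\le2\kappa$ holds $P_{te}$-almost everywhere. Also,
$$\mathbb E_{te}f^2\le2\langle f,(\hat S_a+\gamma I)f\rangle=2f(z_j)\le4\kappa .$$
Thus $v_a(z_j)=\langle f,\zeta_{\bar a}\rangle$ is a sum of independent centered terms, each bounded by $8\kappa/m$, with total variance at most $12\kappa/m$. Lemma 1 bounds its tail by $2e^{-tm/(30\kappa)}$ for $t\ge1$. Integrating the tail and using $\mathbb E\beta_j=1$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_a}\,\beta_j\,(|v_a(z_j)|-1)_+\big]\le2m^{-c_1/30}.$$

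Now clip each $v_a(z_j)$ to $[-1,1]$. The resulting weights lie in $[0,2B]$. Clipping changes $\hat L$ by at most
$$\frac1{n_{tr}}\sum_a\sum_{j\in I_a}\beta_j(|v_a(z_j)|-1)_+,$$
which is $\mathcal O(m^{-\rho})$ when $c_1\ge30\rho$. The optimality of $\hat\beta$ in (3) completes the proof. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold, and form (4) with random weights $w_j\in[0,2B]$. Let $\mathcal F$ be generated by the weights and all latent points. Suppose that, given $\mathcal F$, the $x_j$ are independent with laws $P(dx\mid z_j)$. Let $\tilde P$ be the empirical distribution of the $\tilde z_i$, or the prior itself with $n_{te}=\infty$. For a fixed $\lambda\in[m^{-1/(2r+p)},1]$, put $\varepsilon=\lambda^{r+1/2}/8$ and*
$$\mathcal E=\Big\{\sup_{f\in\mathcal M}\Big|\frac1{n_{tr}}\sum_jw_jf(z_j)-\tilde Pf\Big|\le\varepsilon\Big\}.$$
*Then $\mathbf 1_{\mathcal E}\|C_\lambda^{1/2}(\hat g-g)\|=\mathcal O(\lambda^r)$.*

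*Proof.* The range of $\lambda$ ensures
$$\varepsilon\le\lambda/8,\qquad m^{-1/2}\le\sqrt{\lambda^{-p}/m}\le\lambda^r,\qquad m\lambda\ge m^{p/(1+p)}.$$
Write $\|U\|_\lambda=\|C_\lambda^{-1/2}UC_\lambda^{-1/2}\|_{op}$. Define $e(z,x)=\phi(x)\otimes(\psi(z)-g(x))$. Then $\mathbb E_{te}e=0$ and $\|\psi(z)-g(x)\|\le1+A$. Put
$$\hat e=\hat D-\hat Cg=\frac1{n_{tr}}\sum_jw_je(z_j,x_j),\qquad \bar e=\mathbb E[\hat e\mid\mathcal F],\qquad \bar C=\mathbb E[\hat C\mid\mathcal F].$$
Let $\tilde e$ and $\tilde C$ be the $\tilde P$-averages of $\mathbb E[e\mid z]$ and $\mathbb E[\phi\otimes\phi\mid z]$.

*Step 1: the prior sample.* Lemma 2, with $b=1/(m\lambda)$ and $\tau=m$, gives $\|\tilde C-C\|_\lambda\le1/8$ with probability tending to one. By independence and Jensen's inequality,
$$\mathbb E\operatorname{tr}(C_\lambda^{-1}\tilde C)\le A\lambda^{-p},\qquad \mathbb E\|C_\lambda^{-1/2}\tilde e\|^2\le\frac{(1+A)^2A\lambda^{-p}}m,\qquad \mathbb E\|\tilde C-C\|_{HS}^2\le\frac1m .$$

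*Step 2: matching.* On $\mathcal E$, the three kinds of functions in $\mathcal M$ and the bound $\|g\|\le A$ give
$$\|\bar C-\tilde C\|_{op}\le\varepsilon,\qquad \|\bar e-\tilde e\|\le(1+A)\varepsilon,\qquad |\operatorname{tr}(\bar C-\tilde C)|\le\varepsilon .$$
Since $C_\lambda^{-1}=\lambda^{-1}(I-CC_\lambda^{-1})$, we also have
$$\big|\operatorname{tr}\big(C_\lambda^{-1}(\bar C-\tilde C)\big)\big|\le\frac\varepsilon\lambda(1+A\lambda^{-p}).$$
Together with Step 1, this shows $\|\bar C-C\|_\lambda\le1/4$, $\operatorname{tr}\bar C\le2$ and $\operatorname{tr}(C_\lambda^{-1}\bar C)=\mathcal O(\lambda^{-p})$.

*Step 3: the observations.* Condition on $\mathcal F$ and note that $w_j/n_{tr}\le2/m$. Lemma 2, with $b=2/(m\lambda)$ and $\tau=2m$, gives $\|\hat C-\bar C\|_\lambda\le1/8$ with probability tending to one. Conditional independence gives
$$\mathbb E\big[\|C_\lambda^{-1/2}(\hat e-\bar e)\|^2\mid\mathcal F\big]\le\frac{2(1+A)^2}m\operatorname{tr}(C_\lambda^{-1}\bar C),\qquad \mathbb E\big[\|\hat C-\bar C\|_{HS}^2\mid\mathcal F\big]\le\frac4m .$$
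Combining the three steps with Markov's inequality, we obtain on $\mathcal E$
$$C_\lambda\preceq2\hat C_\lambda,\qquad \|C_\lambda^{-1/2}\hat e\|=\mathcal O(\lambda^r),\qquad \|\hat C-C\|_{op}=\mathcal O(\lambda^r).\tag{5}$$

*Step 4: the filter.* We have $\hat g-g=\varphi_\lambda(\hat C)\hat e-\exp(-\hat C/\lambda)g$ and $(t+\lambda)\varphi_\lambda(t)\le2$. By (5),
$$\|C_\lambda^{1/2}(\hat g-g)\|\le4\|C_\lambda^{-1/2}\hat e\|+\sqrt2A\,\big\|\hat C_\lambda^{1/2}\exp(-\hat C/\lambda)\,C^{r-1/2}\big\|_{op}.\tag{6}$$
For every fixed $u\ge0$, spectral calculus gives
$$\|\hat C_\lambda^u\exp(-\hat C/\lambda)\|_{op}=\mathcal O(\lambda^u).\tag{7}$$
If $r\le1$, Löwner–Heinz gives $C^{2r-1}\preceq(2\hat C_\lambda)^{2r-1}$. The last norm in (6) is then $\mathcal O(\lambda^r)$ by (7).

If $r>1$, then $\|\hat C_\lambda^{-1}C\|_{op}\le1+\|\hat C-C\|_{op}/\lambda=\mathcal O(1)$. Hence $C^2\preceq\mathcal O(1)\hat C_\lambda^2$, and Löwner–Heinz gives $\|\hat C_\lambda^{-t}C^t\|_{op}=\mathcal O(1)$ for $t\in[0,1]$. Write $r-1/2=\nu+t$ with an integer $\nu\ge0$ and $t\in[0,1)$, so that
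$$C^{r-1/2}=\hat C^\nu C^t+(C^\nu-\hat C^\nu)C^t.\tag{8}$$
The first term of (8) contributes $\mathcal O(\lambda^r)$ to (6), by (7). The second does too, since telescoping and (5) give $\|C^\nu-\hat C^\nu\|_{op}=\mathcal O(\lambda^r)$. ∎

### 6.3 Main Proofs

**Proof of Theorem 1 and Corollary 1.** The weights (3) depend only on latent points. By Assumption 3 and Lemma 3, their imbalance on $\mathcal M$ is at most $A\hat L(\hat\beta)=\mathcal O(\varepsilon_m)$. Since $\lambda^{r+1/2}\ge c_0\varepsilon_m$, the event $\mathcal E$ has probability at least $1-\delta/2$ for large $c_0$. Both bounds follow from Lemma 4 and
$$\|F\|_{L^2(P_{te})}\le\|C_\lambda^{1/2}F\|,\qquad \sup_x\|F(x)\|\le\lambda^{-1/2}\|C_\lambda^{1/2}F\|.$$

For the corollary, $q=1$ gives $\varepsilon_m=m^{-1/2}$. The stated inequality makes the second term polynomially smaller than the first, and it clearly holds if $\rho\ge1$. If $q\le p<1$, then $2\rho\ge2-p$, and
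$$(2-p)(2r+p)-(2r+1)=(1-p)(2r-1+p)>0 .\qquad∎$$

**Proof of Proposition 1.** (a) Let $\bar w$ be the average of the weights $\hat\beta_j$. The imbalance of any $f\in\mathcal M\cup\{1\}$ is at most
$$R\hat L(\hat\beta)+(1+\bar w)AR^{-\theta/2}.$$
Take $R=\varepsilon_m^{-2/(\theta+2)}$. Applying this bound to $f=1$ and using Lemma 3 gives $\bar w\le2$ for large $m$. The imbalance on $\mathcal M$ is then $\mathcal O(\varepsilon_m^{\theta/(\theta+2)})$, and Lemma 4 applies.

(b) Lemma 3 gives feasible weights whose embedding is within $\mathcal O(\varepsilon_m)$ of $\mathbb E_{te}\Phi(Z)$. By optimality and the triangle inequality, the embedding of $\hat\beta$ is within $\mathcal O(\varepsilon_m)+2\Delta$ of it. Apply Lemma 4 with $\tilde P$ equal to the prior. ∎

**Proof of Proposition 2.** On the first halves of both samples, compute the empirical versions $\hat T$ of $T$ and $\hat\mu$ of $\mathbb E_{te}\Phi=T\beta$. Form the ridge estimate $b_1=\hat T_\gamma^{-1}\hat\mu$ of Kanamori et al. (2012), with $\gamma=n^{-1/3}$. Then
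$$b_1-\beta=\hat T_\gamma^{-1}(\hat\mu-\hat T\beta)-\gamma\hat T_\gamma^{-1}T^{1/2}\beta_0 .$$
Both $\|\hat\mu-\hat T\beta\|$ and $\|\hat T-T\|_{op}$ are $\mathcal O(n^{-1/2})$. Hence $T\preceq\hat T_\gamma$ and $\|b_1-\beta\|=\mathcal O(n^{-1/6})$. Condition on the first halves and suppose $\|b_1-\beta\|\le1/(4B)$.

Index the second halves by $t=1,\dots,n'=n/2$. Let $[\cdot]$ denote clipping to $[0,2B]$, and let $\eta=c/\log n$ for a small $c=c(B)$. Set
$$w_t=[b_t(z_t)],\qquad b_{t+1}=b_t+\eta\big(\Phi(\tilde z_t)-w_t\Phi(z_t)\big).\tag{9}$$
Each weight corrects the imbalance left by the earlier ones, as in self-balancing walks (Alweiss et al., 2021; Dwivedi and Mackey, 2021). Summing (9) gives
$$\frac1{n'}\sum_t\big(w_t\Phi(z_t)-\Phi(\tilde z_t)\big)=\frac{b_1-b_{n'+1}}{\eta n'} .\tag{10}$$

Write $\Phi(\tilde z_t)-w_t\Phi(z_t)=T(\beta-b_t)+d_t+\xi_t$. Here $\xi_t$ is a martingale difference and $d_t=\int(b_t(z)-[b_t(z)])\Phi(z)\,dP_{tr}(z)$. Unrolling the recursion gives
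$$b_t-\beta=(I-\eta T)^{t-1}(b_1-\beta)+N_t+R_t,\qquad N_t=\eta\sum_{i<t}(I-\eta T)^{t-1-i}\xi_i,$$
where $R_t$ is the same sum with $d_i$ in place of $\xi_i$.

We have $\|\xi_i\|\le6B$, and the conditional variance of $\langle f,\xi_i\rangle$ is at most $5B^2\langle f,Tf\rangle$. Also $\eta\sum_{i\ge0}T(I-\eta T)^{2i}\preceq I$. For fixed $t$ and $\|f\|\le1$, the sum $\langle f,N_t\rangle$ therefore has increments at most $6B\eta$ and total conditional variance at most $5B^2\eta$. For small $c$, Lemma 1 gives
$$P\big(|\langle f,N_t\rangle|>1/(4B)\big)\le n^{-5}.$$
Take $f=\Phi(z)$, integrate over $z$, and apply Markov's inequality and a union bound. With probability at least $1-1/n$,
$$P_{tr}\{z:|N_t(z)|>1/(4B)\}\le n^{-3}\quad\text{for all }t\le n'+1 .$$

On this event we show by induction that $\|R_t\|\le1/(4B)$, starting from $R_1=0$. Suppose it holds up to time $t$. For each $i\le t$, we then have $|b_i-\beta|\le3/(4B)$ outside a set of measure $n^{-3}$. No clipping occurs outside that set, since $1/B\le\beta\le B$. By (9), $\|b_i\|=\mathcal O(n)$, so $\|d_i\|=\mathcal O(n^{-2})$. Hence $\|R_{t+1}\|=\mathcal O(1/n)$, which closes the induction.

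Summing the variance bound over an orthonormal basis gives $\mathbb E\|\Gamma^*N_{n'+1}\|^2\le5B^2\eta A^2$. Thus $\|\Gamma^*(b_1-b_{n'+1})\|=\mathcal O(1)$, and by (10) the imbalance on $\mathcal M$ is $\mathcal O(\log n/n)$. For $\lambda=(n'/B)^{-1/(2r+p)}$, this is $o(\lambda^{r+1/2})$, because $r+1/2<2r+p$. Lemma 4, applied to the second halves, completes the proof. ∎

**Proof of Theorem 2.** Let the observations take values in $\{0,1,2,\dots\}$, with $k(x,x')=\mathbf 1\{x=x'\}$. Then $C$ is diagonal, with entries $P_{te}(X=x)$. Let $z=(\omega,u)\in\{\pm1\}\times\mathcal U$, and put
$$\psi(z)=\omega,\qquad K(z,z')=\mathbf 1\{\omega=\omega'\}K_0(u,u').$$
Under both laws, $\omega$ is a fair sign independent of $u$. Write $\|\cdot\|_0$ for the norm of the RKHS of $K_0$. We consider two choices of $K_0$, and both RKHSs contain the constants.

- *Discrete case.* Here $\mathcal U=\mathbb Z$ and $K_0(u,u')=\frac12(1+\vartheta_u\mathbf 1\{u=u'\})$. We set $\vartheta_u=u^{-(1-\alpha)/q}$ for $u\ge1$ and $\vartheta_u=0$ otherwise.
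- *Sobolev case.* Here $\mathcal U=[0,1]^d$, and $K_0$ is the kernel of $H^s$, scaled so that $K_0(u,u)\le1$.

*Step 1: the first bound.* Fix points $u_0,u_1$ and a function $0\le\chi\le1$ with $\|\chi\|_0<\infty$, $\chi(u_0)=1$ and $\chi(u_1)=0$. The prior puts $u=u_0$. The training law puts mass $1/B$ on $u_0$ and the rest on $u_1$. Set
$$\lambda=m^{-1/(2r+p)},\qquad J=\lfloor\lambda^{-p}/2\rfloor,\qquad h=\tfrac14\lambda^{r-1/2+p/2}.$$
For $\sigma\in\{\pm1\}^J$, define
$$P(X=x\mid\omega,u)=\lambda\big(1+\omega\chi(u)h\sigma_x\big),\qquad 1\le x\le J.$$
The remaining probability, which is at least $1/4$, is placed on $0$.

Then $P_{te}(X=x)=\lambda$ and $g(x)=h\sigma_x$ for $1\le x\le J$, while $|g(0)|\le h$. It follows that
$$\|g_0\|^2\le Jh^2\lambda^{1-2r}+2^{2r}h^2\le1,\qquad \operatorname{tr}(CC_t^{-1})\le1+J\min(1,\lambda/t)\le1+t^{-p}.$$
For each $\omega$, every function in $\mathcal M$ is affine in $\chi$ with bounded coefficients. The leverage is at most $2$ on the support of the prior. So Assumptions 1–4 hold.

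Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most
$$m(2\lambda h)^2\Big(\frac4{3\lambda}+4\Big)\le6m\lambda h^2=\frac38 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a $\sigma$ for which the signs of $\hat g(1),\dots,\hat g(J)$ have at least $J/4$ errors in expectation. With probability at least $1/7$ there are at least $J/8$ errors. The squared $L^2$ error is then at least $\lambda h^2J/8\asymp\lambda^{2r}$.

*Step 2: cells for the second bound.* Put $N=\lceil\log m\rceil$, $a=1/(2mN^2)$ and $M=\lfloor m^{q/\alpha}\rfloor\le m$. We construct a law $\Pi$ for $u$ under which Assumption 4 holds, disjoint cells $\mathcal U_1,\dots,\mathcal U_M$ of mass $a$, and functions $\chi_j\ge0$ supported on $\mathcal U_j$. The $\chi_j$ have equal integrals, tend to zero uniformly, and satisfy
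$$\sup_{|\sigma_j|\le1}\Big\|\sum_j\sigma_j\chi_j\Big\|_0\le1,\qquad \varepsilon:=\sum_j\int\chi_j\,d\Pi\ \ge\ m^{-\rho}(\log m)^{-c''}\tag{11}$$
for a constant $c''$.

In the Sobolev case, take $\Pi$ uniform and let the cells be cubes of volume $a$. Let $\chi_j$ be a fixed smooth bump, rescaled to its cube and to height $ca^{s/d}$. The norm bound holds for small $c$. Also $\varepsilon\asymp Ma^{1+s/d}$ and $\rho=s/d$, which gives (11).

In the discrete case, let $J_0=\lceil a^{-q/\alpha}\rceil\ge M$ and $\mathcal U_j=\{J_0+j\}$. Put the remaining mass of $\Pi$ at $0$. With $\vartheta=a^{(1-\alpha)/\alpha}$, we have $c\vartheta\le\vartheta_{2J_0}\le\vartheta_u\le\vartheta$ on the cells. The norm is
$$\|f\|_0^2=2f(0)^2+2\sum_{u\ge1}\frac{(f(u)-f(0))^2}{\vartheta_u}.$$
Take $\chi_j=\sqrt{\vartheta_{2J_0}/(2M)}\,\mathbf 1_{\mathcal U_j}$. The norm bound holds and $\varepsilon\asymp a\sqrt{M\vartheta}$, which gives (11).

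To check Assumption 4 in this case, note that $f(0)^2\le2\Pi f^2$. On a cell,
$$f(u)^2\le\min\big\{\Pi f^2/a,\ 4\Pi f^2+\vartheta\|f\|_0^2\big\}.$$
The sign $\omega$ at most doubles the leverage. So $\ell_\gamma\le4$ at $u=0$, and on a cell, for every $t\in[0,1]$,
$$\ell_\gamma\le8+2\min(1/a,\vartheta/\gamma)\le8+2a^{t-1}(\vartheta/\gamma)^t .$$
Taking $t=\alpha$ gives $\ell_\gamma\le8+2\gamma^{-\alpha}$. Taking $t=q$ gives $\mathbb E_{te}\ell_\gamma\le8+2Ma^{q/\alpha}\gamma^{-q}\le8+2\gamma^{-q}$.

*Step 3: the instances.* Now let $\lambda=\varepsilon^{2/(2r+1)}\ge\varepsilon$. For $\sigma\in\{-1,0,1\}^M$, let $X\in\{0,1\}$ with
$$P(X=1\mid\omega,u)=\lambda-\varepsilon+\sum_j(1+\omega\sigma_j)\chi_j(u).\tag{12}$$
Writing $\bar\sigma$ for the average of the $\sigma_j$, we get
$$P_{te}(X=1)=\lambda,\qquad g(1)=\frac{\varepsilon\bar\sigma}\lambda,\qquad g(0)=-\frac{\varepsilon\bar\sigma}{1-\lambda}.$$
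Thus $\|g_0\|^2\le2$ and $C$ has rank two, which gives Assumption 2. For each $\omega$, the functions in $\mathcal M$ are affine in (12) with bounded coefficients. So (11) gives Assumption 3.

Choose distinct $\Pi$-null points $u_j^\circ$ outside the cells. For $t_j\in[1,N^2]$, define the training law of $u$ as follows:

- on $\mathcal U_j$, it equals $(t_j/B)\Pi$;
- at $u_j^\circ$, it has mass $(N^2-t_j)a/B$;
- the remaining mass follows $\Pi$ conditioned to lie outside the cells.

Each *group* $\mathcal U_j\cup\{u_j^\circ\}$ has mass $1/(2n_{tr})$, whatever $t_j$ is. The remaining mass is at least $3/4$. Hence $\beta\le B$.

*Step 4: two mixtures.* Let $Y_j+N$ be independent $\operatorname{Binomial}(2N,1/2)$ variables, and set
$$t_j=\max(1,Y_j^2),\qquad \sigma_j^*=(-1)^{Y_j+1}\mathbf 1\{Y_j\ne0\}.$$
A finite difference of order $2N$ annihilates polynomials of smaller degree. So $\mathbb E[(-1)^{Y_j}Y_j^{2l}]=0$ for $0\le l<N$, and consequently
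$$\mathbb E[\sigma_j^*t_j^l]=0\quad(1\le l<N),\qquad \mu:=\mathbb E\sigma_j^*=P(Y_j=0)\ge\frac1{2\sqrt N}.\tag{13}$$
Let $\mathbb P_\pm$ be the law of the training sample when the instance is drawn with parameters $(t,\pm\sigma^*)$.

The assignment of sample points to groups has the same law for every instance. Condition on this assignment. The groups are then independent, and the points outside the groups have a law that does not depend on the parameters.

Consider a group with $l<N$ points, of which $l_1$ lie in $\mathcal U_j$. The density of its data has the form
$$(t_j/N^2)^{l_1}(1-t_j/N^2)^{l-l_1}\,H(\sigma_j),$$
where $H$ depends on the data but not on $t_j$. If $l_1=0$, then $H$ does not depend on $\sigma_j$. If $l_1\ge1$, the factor before $H$ is a polynomial in $t_j$ of degree less than $N$ with no constant term. Since
$$H(\sigma_j^*)-H(-\sigma_j^*)=\sigma_j^*\big(H(1)-H(-1)\big),$$
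(13) shows that the two mixture densities coincide.

The mixtures can therefore differ only when some group receives at least $N$ points. It follows that
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le M\binom{n_{tr}}N(2n_{tr})^{-N}\le\frac m{N!}\to0 .$$

By Chebyshev's inequality, the average of the $\sigma_j^*$ is at least $\mu/2$ with probability at least $1-16N/M\to1$. On that event, $g(1)\ge\varepsilon\mu/(2\lambda)$ under the first mixture and $g(1)\le-\varepsilon\mu/(2\lambda)$ under the second. Under one of the mixtures, $\hat g(1)$ fails to have the sign of $g(1)$ with probability at least $1/2-o(1)$. Hence some instance satisfies, with probability at least $1/7$,
$$\|\hat g-g\|_{L^2(P_{te})}\ge\sqrt\lambda\,\frac{\varepsilon\mu}{2\lambda}\ge\frac{\varepsilon^{2r/(2r+1)}}{4\sqrt N}.$$
By (11), this is the second bound. Using whichever of the two constructions gives the larger bound completes the proof. ∎
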